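# The exact worst-case error of incremental projection methods with arbitrary finite-information oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of Lipschitz convex functions over an intersection of closed convex sets by methods that visit one function or set at a time. A visit may return any information about that component, limited only in its number of bits. The error is the objective gap plus the weighted distances to the sets.

For every order of visits fixed in advance, we determine the least possible worst-case error exactly, in the limit of large dimension. Replies must be long enough to encode a vector and may have any subexponential length. The value is approached by an explicit algorithm that takes one proximal step or one projection per visit, with precomputed stepsizes. Hence, in this regime, richer oracles, dynamic stepsizes and knowledge of the optimal value cannot improve the worst case.

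For $K$ cycles through $M$ functions with Lipschitz constant $L$, and a solution of norm at most $R$, the optimal error is $LR\sqrt{(M^2-1)/12}\,/(K+\theta)$ with $-\frac12\le\theta\le1$. We also prove a lower bound for adaptive orders, and polynomial lower bounds on the number of passes for linear inequalities.

**Keywords:** Composite minimization, incremental method, projection algorithm, minimax optimality, communication complexity.

**2020 MSC:** 90C25, 90C60, 68Q11.

## 1. Introduction

Let $H$ be a real Hilbert space, let $C_1,\dots,C_N\subseteq H$ be closed and convex, and let $f_1,\dots,f_M:H\to\mathbb R$ be convex and differentiable. Our subject is the problem

$$
f^*=\min\Big\{f(x)=\sum_{j=1}^Mf_j(x):\ x\in\bigcap_{i=1}^NC_i\Big\}.\tag{1.1}
$$

When $M$ and $N$ are large, the data are processed one item at a time, as in the incremental subgradient and proximal methods [4, 11]. Yang and Xu [19] and Shi et al. [14] follow each sweep through the $f_j$ by an average of the projections onto the $C_i$. Wu, Shi and Chen [18] analyze this scheme with a constant stepsize, with Polyak's stepsize when $f^*$ is known, and with level stepsizes when it is not. Behind these rules lies a basic question: how small can the error be made in a given number of sweeps, and does it help to adapt the steps or to know $f^*$?

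Lower bounds are known when a visit reveals restricted information. Woodworth and Srebro [17] found the optimal orders for gradient and proximal oracles, up to constant and logarithmic factors. Arjevani and Shamir [2] bounded the number of communication rounds under a span-type assumption on the algorithm. Carmon et al. [5] treated local oracles for a maximum of functions.

These restrictions matter. A method could extract a polyhedral approximation or a global sketch of the visited component, and a quadratic component can be reported in full with $O(d^2)$ numbers. We remove all restrictions on the kind of information, and we determine the optimal constant as well as the order.

**The model.** Put $m=M+N\ge2$. The *components* are $\varphi_j=f_j$ for $j\le M$ and the indicator functions $\varphi_{M+i}$ of the sets $C_i$. Fix $R>0$ and weights $L_1,\dots,L_m>0$, and put $\Lambda=\sum_iL_i$.

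An instance is *admissible* if each $f_j$ is $L_j$-Lipschitz and (1.1) has a solution $x^*$ with $\|x^*\|\le R$. The error of a point is

$$
e(x)=f(x)-f^*+\sum_{i=1}^NL_{M+i}\operatorname{dist}(x,C_i).\tag{1.2}
$$

No constraint qualification is assumed. If there are Lagrange multipliers in the normal cones $N_{C_i}(x^*)$ of norm at most $L_{M+i}/2$, then $e(x)$ bounds both $|f(x)-f^*|$ and half of the penalty term.

Fix an *order* $i_1,\dots,i_T\in\{1,\dots,m\}$. At step $t$, a *$b$-bit method* receives a reply $r_t\in\{0,1\}^b$. The reply is an arbitrary function of the whole component $\varphi_{i_t}$, the earlier replies and a random seed. The output $\hat x$ is an arbitrary function of all replies and the seed. The method's designer chooses these functions. They must be measurable in the seed but need not be computable. Every finite-precision incremental method with this order is a $b$-bit method, where $b$ is the size of its memory.

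**The algorithm.** A *schedule* consists of numbers $\beta_i>0$ with $\sum_i\beta_i=1$ and numbers $\omega_1,\dots,\omega_T>0$ such that

$$
W_i(t):=1-\sum_{s<t,\ i_s=i}\omega_s\ge0\qquad(1\le t\le T+1).
$$

For a tuple $z=(z_1,\dots,z_m)$ of scalars or vectors, write $\bar z=\sum_i\beta_iz_i$ and $\operatorname{Var}z=\sum_i\beta_i\|z_i-\bar z\|^2$. Define

$$
\gamma=\max\Big\{\max_{t\le T}\operatorname{Var}W(t),\ \sum_i\beta_iW_i(T+1)^2\Big\},
$$

$$
V(\beta,\omega)=\Big(\gamma\sum_i\frac{L_i^2}{\beta_i}\Big)^{1/2},\qquad V=\inf_{\beta,\omega}V(\beta,\omega).\tag{1.3}
$$

**Algorithm 1.1.** Given a schedule, put
$$\alpha=R\Big(\gamma\Big/\sum_iL_i^2\beta_i^{-1}\Big)^{1/2},\qquad a_t=\gamma-\operatorname{Var}W(t)\ge0 .$$
Start from $p_0=y_1=\dots=y_m=0$. For $t=1,\dots,T$, with $i=i_t$, compute

$$
\begin{cases}
\kappa_t=\frac12\big(a_t+a_{t+1}+\omega_t^2\beta_i(1-\beta_i)\big),\qquad \alpha_t=\alpha\omega_t/\kappa_t,\\[2pt]
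u_t=\big(a_tp_{t-1}-\omega_t\beta_i(y_i-\bar y)\big)/\kappa_t,\\[2pt]
p_t=\operatorname{prox}_{\alpha_t\varphi_i}(u_t),\\[2pt]
y_i\leftarrow y_i+\omega_tp_t .
\end{cases}
$$

Return $\hat x=\bar y+\overline W(T+1)\,p_T$.

When the component is a set, $p_t$ is the projection of $u_t$ onto it. The main result says that this algorithm is optimal. Throughout, $C$ denotes a sufficiently large absolute constant.

**Theorem 1.2.** *Fix $R$, the weights and the order.*

(i) *In every Hilbert space, Algorithm 1.1 satisfies $e(\hat x)\le R\,V(\beta,\omega)$ on every admissible instance.*

(ii) *Let $0<\delta<1$ and $d\ge C\delta^{-2}T\log(2mTb/\delta)$. For every $b$-bit method there is an admissible instance in $\mathbb R^d$ with $f^*=0$ on which $\mathbb E\,e(\hat x)\ge R(V-\delta\Lambda)$.*

(iii) *If $b=b(d)$ satisfies $b/(d\log d)\to\infty$ and $\log b=o(d)$, then*
$$
\lim_{d\to\infty}\ \inf_{b\text{-bit methods}}\ \sup_{\text{admissible instances in }\mathbb R^d}\mathbb E\,e(\hat x)=RV .
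$$

Since $f^*=0$ in (ii), the lower bound also applies to methods that are told $f^*$. For two sets visited alternately, the optimal bound on the sum of the two distances is exactly $R/T$. For $K$ cycles through $m$ components of equal weight $L$, it is asymptotic to $LR\sqrt{(m^2-1)/12}\,/K$ (Proposition 3.2).

Exact optimality results are known for specified first-order oracles, for example in smooth minimization [7] and for proximal gradient methods [8]. We know of no earlier exact result for incremental orders with many components, or for oracles of unrestricted type.

The upper bound uses a quadratic potential in the spirit of estimate sequences [12]. Formula (1.3) was suggested by the martingale analysis of agreement protocols [1]. The lower bound encodes the tree pointer-jumping problem of Viola and Wigderson [16] in convex hulls.

## 2. Preliminaries

For a closed proper convex function $\varphi$, the map $\operatorname{prox}_{\lambda\varphi}$ is nonexpansive. Moreover, $p=\operatorname{prox}_{\lambda\varphi}(u)$ if and only if $(u-p)/\lambda\in\partial\varphi(p)$. We write $[n]=\{1,\dots,n\}$ and use three known results.

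**Lemma 2.1** ([15]). *Let $X$ and $Y$ be convex subsets of Euclidean spaces, with $Y$ compact. Let $G(x,y)$ be continuous, convex in $x$ and concave in $y$. Then some $y_0\in Y$ satisfies $\inf_xG(x,y_0)=\inf_x\max_yG(x,y)$.*

**Lemma 2.2** ([9]). *Let $U$ be a finite subset of a Euclidean space, let $0<\delta<1$, and let $d\ge C\delta^{-2}\log(2|U|)$. There is a linear map $J$ into $\mathbb R^d$ such that, for all $u,u'\in U$,*
$$
\|Ju\|\le\|u\|,\qquad|\langle Ju,Ju'\rangle-\langle u,u'\rangle|\le\delta\|u\|\|u'\| .
$$

**Lemma 2.3** ([20], improving [13]). *Alice holds $g_1:[n]\to[n]$ and Bob holds $g_2:[n]\to[n]$. Put $z_0=1$, and let $z_t=g_1(z_{t-1})$ for odd $t$ and $z_t=g_2(z_{t-1})$ for even $t$. Consider a randomized protocol with $k$ messages, Bob speaking first, that computes the parity of $z_k$ with error probability at most $1/3$. It communicates at least $c_0n/k-k\log_2n$ bits, where $c_0>0$ is absolute.*

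The next lemma is the information-theoretic part of our lower bound. Let
$$
\pi_t:[B]^{t-1}\to[B]\quad(1\le t\le T),\qquad \pi_{T+1}:[B]^T\to\{-1,1\}
$$
be independent, uniformly random *tables*. They determine a word $\nu^*\in[B]^T$ and a sign $\xi^*$ by
$$\nu^*_t=\pi_t(\nu^*_1,\dots,\nu^*_{t-1}),\qquad \xi^*=\pi_{T+1}(\nu^*).$$

The type of statement, and the idea of replicating the protocol, are due to Viola and Wigderson [16]. We give a proof because we need $B$ to be polynomial in $T$.

**Lemma 2.4.** *Let $0<\delta<1$, $q=\lceil16T^3b/\delta^2\rceil$ and $B=\lceil2Tq/\delta\rceil$. For $1\le t\le T$, let $r_t\in\{0,1\}^b$ be a function of $r_1,\dots,r_{t-1}$ and of all tables except $\pi_{t+1}$. If $\psi\in[-1,1]$ is a function of $r_1,\dots,r_T$ and $\pi_1,\dots,\pi_T$, then $|\mathbb E\,\psi\xi^*|\le\delta$.*

*Proof.* We construct random objects $X_1,\dots,X_T$. The object $X_t$ contains $q$ copies of each of $\pi_2,\dots,\pi_t$ and one copy of every other table. A *run* is a choice of one copy of each table, so $X_t$ has $q^{t-1}$ runs. Each run will have the original distribution of the tables.

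Let $\mathcal R_t$ be the list of the replies $r_1,\dots,r_{t-1}$ in all runs. Write $\mathsf H$ for entropy in bits, and put
$$
D_t=\log_2|\mathcal X_t|-\mathsf H(X_t\mid\mathcal R_t),
$$
where $\mathcal X_t$ is the product of the full sets of possible tables, one factor for each copy. We begin with the original tables $X_1$, so $D_1=0$.

Write $X_t=(Y,\pi)$, where $\pi$ is the table $\pi_{t+1}$, and put $\mathcal G=(Y,\mathcal R_t)$. In every run, $r_t$ is a function of $\mathcal G$. For $t<T$, obtain $X_{t+1}$ by replacing $\pi$ with $q$ independent samples $\pi^1,\dots,\pi^q$ from its conditional law given $\mathcal G$.

Each pair $(\mathcal G,\pi^l)$ has the law of $(\mathcal G,\pi)$. Hence every new run has the original distribution, and its first $t$ replies equal those of its parent run. In particular, $\mathcal R_{t+1}$ is equivalent to $\mathcal R_t$ together with $q^{t-1}$ further replies.

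By the chain rule, $D_t=D_Y+D_\pi$. Here $D_Y\ge0$ is the entropy deficit of $Y$ given $\mathcal R_t$, and $D_\pi\ge0$ is that of $\pi$ given $\mathcal G$. Therefore
$$
D_{t+1}\le D_Y+qD_\pi+bq^{t-1}\le qD_t+bq^{t-1},
$$
and so $D_t\le(t-1)bq^{t-2}$.

The *node* of a run of $X_t$ is its word $(\nu_1^*,\dots,\nu_t^*)$. Call the single run of $X_1$ *good*. Suppose that a run of $X_t$ has node $\nu$. Its $l$-th child is good if the run itself is good and $\pi^l(\nu)\ne\pi^{l'}(\nu)$ for all $l'<l$. Good runs have distinct nodes. At stage $t$, both the nodes and the property of being good are determined by $Y$.

For a run $j$ with node $\nu$, let $\Delta_j$ be the total variation distance between the conditional law of $\pi(\nu)$ given $\mathcal G$ and the uniform law. Subadditivity of entropy and Pinsker's inequality give $\mathbb E\sum_{j\text{ good}}\Delta_j^2\le D_\pi\le D_t$. By the Cauchy–Schwarz inequality,

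$$
q^{1-t}\,\mathbb E\sum_{j\text{ good}}\Delta_j\le\sqrt{Tb/q}\le\frac{\delta}{4T}.\tag{2.1}
$$

Given $\mathcal G$, a child of a good run $j$ is bad with probability at most $q/B+\Delta_j$. So the expected fraction of bad runs in $X_T$ is at most $(T-1)\big(q/B+\delta/(4T)\big)$.

At stage $T$, the value of $\psi$ in each run is a function of $\mathcal G$. Also $|\mathbb E(\xi^*\mid\mathcal G)|=2\Delta_j$ in run $j$. Averaging over the runs and using (2.1), we obtain
$$
|\mathbb E\,\psi\xi^*|\le(T-1)\Big(\frac{\delta}{2T}+\frac{\delta}{4T}\Big)+\frac{\delta}{2T}\le\delta.\qquad\square
$$

## 3. Worst-case analysis

We first bound the error of Algorithm 1.1 and derive a dual description of $V$. The dual solution then supplies the hard instances.

### 3.1. The upper bound

*Proof of Theorem 1.2(i).* Note that $\kappa_t>0$, because $0<\beta_i<1$. Put $g_t=(u_t-p_t)/\alpha_t\in\partial\varphi_{i_t}(p_t)$. Let $y^t$ be the tuple $y$ after step $t$. Define $z_i^t(x)=y_i^t+W_i(t+1)x$ and
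$$
\Phi_t(x)=\alpha\sum_{s\le t}\omega_s\langle g_s,x-p_s\rangle+\frac\gamma2\|x\|^2-\frac12\operatorname{Var}z^t(x).
$$
This is a quadratic function with Hessian $a_{t+1}I\succeq0$. We claim that

$$
\nabla\Phi_t(p_t)=0,\qquad\Phi_t(p_t)\ge0.\tag{3.1}
$$

For $t=0$ this holds because $\Phi_0(x)=\frac\gamma2\|x\|^2$. Assume it for $t-1$, and put $i=i_t$. The tuple $z^t(x)$ arises from $z^{t-1}(x)$ by subtracting $\omega_t(x-p_t)$ from the $i$-th entry. Expanding the variance gives

$$
\begin{aligned}
\Phi_t(x)=\Phi_{t-1}(x)&+\omega_t\big\langle\alpha g_t+\beta_i\big(z_i^{t-1}(x)-\bar z^{t-1}(x)\big),\,x-p_t\big\rangle\\
&-\tfrac12\omega_t^2\beta_i(1-\beta_i)\|x-p_t\|^2 .
\end{aligned}\tag{3.2}
$$

Thus $\Phi_t(p_t)=\Phi_{t-1}(p_t)\ge0$. Comparing the Hessians in (3.2) shows that
$$\kappa_t=a_t+\omega_t\beta_i\big(W_i(t)-\overline W(t)\big).$$
Since $\nabla\Phi_{t-1}(p_t)=a_t(p_t-p_{t-1})$, differentiating (3.2) yields
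$$
\begin{aligned}
\nabla\Phi_t(p_t)&=\kappa_tp_t-a_tp_{t-1}+\omega_t\beta_i(y_i^{t-1}-\bar y^{t-1})+\alpha\omega_tg_t\\
&=\kappa_t(p_t-u_t+\alpha_tg_t)=0 .
\end{aligned}
$$
This proves (3.1).

Now put $z_i=z_i^T(x^*)$ and $w=\overline W(T+1)$. The definition of $\gamma$ gives $w^2\le a_{T+1}$, and we have $\bar z-\hat x=w(x^*-p_T)$. Hence (3.1) implies $\Phi_T(x^*)\ge\frac12\|\bar z-\hat x\|^2$. Equivalently,

$$
\alpha\sum_{t\le T}\omega_t\langle g_t,p_t-x^*\rangle+\frac12\sum_i\beta_i\|z_i-\hat x\|^2\le\frac\gamma2\|x^*\|^2.\tag{3.3}
$$

The point $z_i$ is a convex combination of $x^*$ and the points $p_t$ with $i_t=i$, where $p_t$ has weight $\omega_t$. In particular, $z_{M+i}\in C_i$ for $1\le i\le N$. By convexity,
$$
\sum_i\big(\varphi_i(z_i)-\varphi_i(x^*)\big)\le\sum_t\omega_t\langle g_t,p_t-x^*\rangle .
$$
Using the Lipschitz bounds and (3.3), we conclude that
$$
\begin{aligned}
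e(\hat x)&\le\sum_i\big(\varphi_i(z_i)-\varphi_i(x^*)+L_i\|z_i-\hat x\|\big)\\
&\le\frac{\gamma R^2}{2\alpha}+\sum_i\Big(L_i\|z_i-\hat x\|-\frac{\beta_i}{2\alpha}\|z_i-\hat x\|^2\Big)\\
&\le\frac{\gamma R^2}{2\alpha}+\frac\alpha2\sum_i\frac{L_i^2}{\beta_i}=R\,V(\beta,\omega).\qquad\square
\end{aligned}
$$

### 3.2. The constant $V$

Put $S_i=\{s:i_s=i\}\cup\{T+1\}$. A *certificate* consists of vectors $\sigma,\eta_1,\dots,\eta_m\in\mathbb R^{T+1}$ with
$$
\|\sigma\|\le1,\qquad\|\eta_i\|\le L_i,\qquad\sum_i\eta_{i,t}=0\quad(t\le T),\qquad\eta_{i_T,T+1}=0 .
$$
Its *value* is $\sum_ih_i$, where
$$
h_i=\min_{s\in S_i}\sum_{t\le s}\eta_{i,t}\sigma_t .
$$

**Proposition 3.1.** *The largest value of a certificate is $V$.*

*Proof.* By continuity, allowing $\omega_t=0$ does not change the infimum (1.3). We allow it in this proof.

Let $\sigma^{(s)}$ be $\sigma$ with all coordinates after the $s$-th replaced by zero. Let $E_i=\operatorname{conv}\{\sigma^{(s)}:s\in S_i\}$. With $\circ$ denoting the coordinatewise product,
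$$
\sigma\circ W_i=\sum_{s:\,i_s=i}\omega_s\sigma^{(s)}+W_i(T+1)\,\sigma .
$$
So as $\omega$ varies, the tuple $(\sigma\circ W_i)_i$ ranges over $E_1\times\dots\times E_m$.

Take any certificate and any schedule. Put $w_t=\overline W(t)$ for $t\le T$ and $w_{T+1}=0$. Then
$$
\begin{aligned}
\sum_ih_i&\le\sum_i\langle\eta_i,\sigma\circ(W_i-w)\rangle\\
&\le\Big(\sum_i\frac{L_i^2}{\beta_i}\Big)^{1/2}\Big(\sum_t\sigma_t^2\sum_i\beta_i(W_i(t)-w_t)^2\Big)^{1/2}\le V(\beta,\omega).
\end{aligned}
$$

For the converse, let $w\in\mathbb R^T\times\{0\}$ and $\rho\in(0,\infty)^m$, and let $\lambda\in\mathbb R^{T+1}$ be a probability vector. Consider
$$
G=\frac12\sum_i\Big(\frac1{\rho_i}\sum_t\lambda_t(W_i(t)-w_t)^2+\rho_iL_i^2\Big).
$$
This function is jointly convex in $(\omega,w,\rho)$ and linear in $\lambda$. With $c=\sum_i\rho_i^{-1}$ and $\beta_i=(c\rho_i)^{-1}$,
$$
\max_\lambda G\ge\frac{c\gamma}2+\frac1{2c}\sum_i\frac{L_i^2}{\beta_i}\ge V .
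$$
By Lemma 2.1, a single $\lambda$ gives $G\ge V$ for all $(\omega,w,\rho)$. Put $\sigma_t=\sqrt{\lambda_t}$ and take the infimum over $\rho$. This gives

$$
\sum_iL_i\|y_i-x\|\ge V\qquad(y_i\in E_i)\tag{3.4}
$$

for every $x$ of the form $\sigma\circ w$. The inequality extends to all $x\in\mathbb R^T\times\{0\}$, because setting $x_t=0$ wherever $\sigma_t=0$ cannot increase the left side.

Apply Lemma 2.1 again, now maximizing over $\|\eta_i\|\le L_i$. By (3.4), there are such vectors $\eta_i$ with $\sum_i\langle\eta_i,y_i-x\rangle\ge V$ for all these $x$ and $y_i$. Since $x$ ranges over a subspace, $\sum_i\eta_{i,t}=0$ for $t\le T$. Minimizing over the $y_i$ gives $\sum_ih_i\ge V$.

Finally, $T\in S_{i_T}$. Replacing $\eta_{i_T,T+1}$ by zero therefore does not decrease $h_{i_T}$, and we obtain a certificate. $\square$

**Proposition 3.2.** *Let all weights equal $L$.*

(i) *For $m=2$ and the order $1,2,1,2,\dots$ of length $T\ge2$, we have $V=L/T$.*

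(ii) *For $K\ge1$ repetitions of the cycle $1,\dots,m$,*
$$
\frac{L}{K+1}\sqrt{\frac{m^2-1}{12}}\le V\le\frac{L}{K-\frac12}\sqrt{\frac{m^2-1}{12}} .
$$

*Proof.* (i) Take $\omega_1=1/T$ and $\omega_t=2/T$ for $t\ge2$. Then $|W_1(t)-W_2(t)|\le1/T$ for all $t$. At time $T+1$, the last visited component has $W_i=0$ and the other has $W_i=1/T$. Give the other component the weight $\beta'$. Then $\gamma=\beta'/T^2$, and
$$V(\beta,\omega)=\frac{L}{T\sqrt{1-\beta'}}\to\frac LT\qquad(\beta'\to0).$$

For a certificate, let all first coordinates be zero. For $2\le t\le T+1$ put
$$\sigma_t=T^{-1/2},\qquad\eta_{2,t}=-\eta_{1,t}=(-1)^tLT^{-1/2},$$
and then reset $\eta_{i_T,T+1}=0$. This gives $h_1=0$ and $h_2=L/T$.

(ii) Put $T=Km$, $T'=T-(m-1)/2$ and $v=(m^2-1)/12$. The number $v$ is the variance of $m$ consecutive integers. Let $\tau_i(t)$ be the time of the last visit to $i$ before $t$, or zero if there is none. Take
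$$\beta_i=1/m,\qquad W_i(t)=\big(1-\tau_i(t)/T'\big)_+ .$$

The numbers $\tau_i(t)$ are the positive parts of $t-m,\dots,t-1$. A 1-Lipschitz map does not increase variance, so $\operatorname{Var}W(t)\le v/T'^2$. Also $T'W_i(T+1)=(\frac{m+1}2-i)_+$, which has mean square at most $v$. Hence $V\le mL\sqrt v/T'$, and the upper bound follows.

For the lower bound, put
$$u_{i,t}=\tfrac{m-1}2-\big((i-t)\bmod m\big)\qquad(t\le T).$$
These numbers sum to zero over $i$. Over each cycle they have sum zero and sum of squares $mv$. At every visit $s$ to $i$,
$$\sum_{t\le s}u_{i,t}=c_i:=i(m-i)/2 .$$
We have $\sum_ic_i=mv$, and $c_i^2\le m\cdot mv$ by the Cauchy–Schwarz inequality. Set $u_{i,T+1}=c_i/\sqrt m$ and
$$
\sigma=\frac{(1,\dots,1,\sqrt m)}{\sqrt{(K+1)m}},\qquad\eta_i=\frac{L\,u_i}{\sqrt{(K+1)mv}} .
$$
This is a certificate of value $L\sqrt v/(K+1)$. $\square$

### 3.3. The lower bound for arbitrary oracles

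We prove a slightly stronger form of Theorem 1.2(ii), which Section 3.4 will need.

**Theorem 3.3.** *Let $0<\delta<1$ and $d\ge C\delta^{-2}T\log(2mTb/\delta)$. There is a finitely supported distribution on admissible instances in $\mathbb R^d$, all with $f^*=0$ and $e\ge0$, that has the following property. For every $b$-bit method and every event $A$ determined by its replies and seed,*
$$
\mathbb E\,[1_A\,e(\hat x)]\ge R\big(V\,\mathbb P(A)-\delta\Lambda\big).
$$

*Proof.* By scaling we may take $R=1$. Fix a certificate of value $V$, and put $\delta'=\delta/3$. Draw the tables of Lemma 2.4 with parameter $\delta'$.

*The instance.* A *path* is a pair $P=(\nu,\xi)\in[B]^T\times\{-1,1\}$. It *obeys* table $t\le T$ if $\nu_t=\pi_t(\nu_1,\dots,\nu_{t-1})$. It obeys table $T+1$ if $\xi=\pi_{T+1}(\nu)$. The path $P^*=(\nu^*,\xi^*)$ obeys every table.

Take an orthonormal family with one vector $v_\mu$ for each word $\mu$ of length $1,\dots,T$, and one further vector $w_\nu$ for each word $\nu$ of length $T$. Each path defines a linear isometry on $\mathbb R^{T+1}$:
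$$
U_Pz=\sum_{t\le T}z_t\,v_{\nu_1\cdots\nu_t}+z_{T+1}\,\xi\,w_\nu .
$$
Apply Lemma 2.2, with parameter $\delta'$, to all the vectors $U_P\sigma$, $U_P\eta_i$ and $w_\nu$. There are at most $2(m+2)B^T$ of them, so the assumed dimension suffices. The resulting map $J$ does not depend on the tables.

For each $t\le T$, declare table $t+1$ *hidden* from component $i_t$. Let $\mathcal P_i$ be the set of paths that obey every table not hidden from $i$. Put
$$
Q_i=\operatorname{conv}\{JU_P\sigma:P\in\mathcal P_i\},
$$
and define
$$
f_j=L_j\Big(\sqrt{\operatorname{dist}(\cdot,Q_j)^2+\delta'^2}-\delta'\Big),\qquad C_i=Q_{M+i}.
$$

Each $f_j$ is nonnegative, convex, differentiable and $L_j$-Lipschitz. All the sets $Q_i$ lie in the unit ball and contain $JU_{P^*}\sigma$. So the instance is admissible, $f^*=0$ and $e\ge0$.

Component $i_t$ does not depend on $\pi_{t+1}$. For each fixed seed, the replies of any $b$-bit method therefore satisfy the hypothesis of Lemma 2.4.

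*Supporting half-spaces.* Put $\theta_i=JU_{P^*}\eta_i$, so that $\|\theta_i\|\le L_i$. We claim that

$$
\langle\theta_i,y\rangle\ge h_i-\delta'L_i\qquad(y\in Q_i).\tag{3.5}
$$

Let $P\in\mathcal P_i$, and let $s$ be the length of the common initial segment of $P$ and $P^*$. If $s\le T$, then $P$ disobeys table $s+1$. That table must be hidden from $i$, so $s\ge1$ and $i_s=i$. In all cases, $s\in S_i$. Moreover,
$$
\langle U_{P^*}\eta_i,U_P\sigma\rangle=\sum_{t\le s}\eta_{i,t}\sigma_t\ge h_i .
$$
For $s\ne T$, the equality follows from orthonormality. For $s=T$, the two paths differ only in sign, and the equality holds because $i=i_T$ and $\eta_{i_T,T+1}=0$. Lemma 2.2 now gives (3.5) at the points that generate $Q_i$, and hence on all of $Q_i$.

*The error.* Since $J$ is linear and $\sum_i\eta_{i,t}=0$ for $t\le T$,
$$
\sum_i\theta_i=\tau\,\xi^*Jw_{\nu^*},\qquad\text{where }\tau=\sum_i\eta_{i,T+1}\text{ and }|\tau|\le\Lambda .
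$$
Let $x'$ be the projection of $\hat x$ onto the unit ball. It is at least as close as $\hat x$ to every $Q_i$. By (3.5),
$$
e(\hat x)\ge\sum_iL_i\operatorname{dist}(x',Q_i)-\delta'\Lambda\ge V-2\delta'\Lambda-\tau\,\xi^*\langle Jw_{\nu^*},x'\rangle .
$$

Multiply by $1_A$ and take expectations. For a fixed seed, $\psi=1_A\langle Jw_{\nu^*},x'\rangle$ lies in $[-1,1]$ and is a function of the replies and of $\pi_1,\dots,\pi_T$. Lemma 2.4 gives $|\mathbb E\,\psi\xi^*|\le\delta'$, which completes the proof. $\square$

*Proof of Theorem 1.2(ii) and (iii).* For (ii), let $A$ be the whole probability space and choose the worst instance in the support. Since $\log b=o(d)$, part (ii) shows that the lower limit in (iii) is at least $RV$.

For the upper limit, fix a schedule and $0<\varepsilon<1$. Run Algorithm 1.1 with each $p_t$ rounded to a grid, with Euclidean error at most $\varepsilon$. Proximal maps are nonexpansive, and
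$$\|\operatorname{prox}_{\alpha_t\varphi_i}(x^*)-x^*\|\le\alpha_tL_i .$$
By induction on $t$, all iterates have norm at most $c$, and the output differs from the exact output by at most $c\varepsilon$. Here $c$ depends only on the schedule, the weights and $R$.

Each reply then needs $O(d\log(2cd/\varepsilon))$ bits, which is at most $b$ for large $d$. As $e$ is $\Lambda$-Lipschitz, the error is at most $RV(\beta,\omega)+c\Lambda\varepsilon$. Let $\varepsilon\to0$ and take the infimum over schedules. $\square$

**Corollary 3.4.** *Let $T\ge2$ and $d\ge CT^3\log(2Tb)$. Consider $b$-bit methods that make $T$ alternating visits to two components in $\mathbb R^d$, on problems with a solution of norm at most $R$.*

(i) *For two convex sets, the worst-case value of $\mathbb E[\operatorname{dist}(\hat x,C_1)+\operatorname{dist}(\hat x,C_2)]$ is at least $R/(2T)$.*

(ii) *For two convex functions with $\ell$-Lipschitz gradients, the worst-case value of $\mathbb Ef(\hat x)-f^*$ is at least $\ell R^2/(16T^2)$.*

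*Proof.* For (i), use Theorem 3.3 and Proposition 3.2(i) with $L=1$ and $\delta=1/(4T)$. For (ii), take $f_j=\frac\ell2\operatorname{dist}(\cdot,C_j)^2$ with the same sets, and apply Jensen's inequality. $\square$

Thus the order $T^{-2}$ of the accelerated gradient method [12] remains optimal when two machines may exchange arbitrary messages of polynomial length. No span-type assumption of the kind used in [2] is needed.

### 3.4. Adaptive order

We now allow $i_t$ to depend on the seed and on the earlier replies.

**Theorem 3.5.** *Let $N=0$, let $M$ be even, and let all weights equal $L$. Suppose that $T\ge M$ and $d\ge CM(T/M)^3\log(2Tb)$. For every $b$-bit method with $T$ adaptively chosen visits, there is an admissible instance in $\mathbb R^d$ with $f^*=0$ and*
$$
\mathbb E\,e(\hat x)\ge\frac{M^{3/2}LR}{70\,T}.
$$

*Proof.* Put $k=M/2$ and $n=\lceil2T/k\rceil\le3T/k$. Split the coordinates into $k$ blocks of nearly equal size, and split the functions into $k$ pairs. Pair $l$ depends only on block $l$. Draw the pairs independently from the distribution of Theorem 3.3 for $2n$ alternating visits, radius $R/\sqrt k$ and $\delta=1/(16n)$. The instance is admissible, and $e=\sum_le_l$, where $e_l\ge0$ is the error of pair $l$.

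Let $A_l$ be the event that pair $l$ is visited at most $n$ times. We always have $\sum_l1_{A_l}\ge k/2$.

Regard the other pairs as part of the seed. Stop the method, with output zero, if it attempts an $(n+1)$-st visit to pair $l$. After idle visits are inserted, this is a method with $2n$ alternating visits to that pair. Its replies and seed determine $A_l$. Theorem 3.3 and Proposition 3.2(i) give
$$
\mathbb E\,e(\hat x)\ge\frac{LR}{\sqrt k}\sum_l\Big(\frac{\mathbb P(A_l)}{2n}-\frac1{8n}\Big)\ge\frac{LR\sqrt k}{8n}\ge\frac{LR\,k^{3/2}}{24\,T}.
$$
Since $24\cdot2^{3/2}<70$, the result follows. $\square$

Up to logarithmic factors, randomized proximal methods attain this bound [17]. So arbitrary oracles offer no polynomial advantage here either.

### 3.5. Half-spaces and bounded memory

The sets in Theorem 3.3 are generated by exponentially many points. We finish by showing that many passes are needed even for polynomially many half-spaces. A *pass* reads a list of inequalities once, in the given order, and the output is produced after the last pass. Reductions from communication problems were used for linear programming in the plane in [3]. Our concern is the dependence on the dimension.

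**Theorem 3.6.** *Let $k\ge2$ be even, let $n\ge2$, and let $0<\mu\le\frac12$. Put*
$$
\rho=\frac{1+\mu}{1-\mu},\quad h=\lceil6\mu^{-2}\ln n\rceil,\quad d=(k+1)h,\quad N=kn+1,\quad\varepsilon=\frac{\rho^{-k}}{8(k+1)}.
$$
*Consider lists of $N$ inequalities $\langle a_i,x\rangle\le c_i$, with $\|a_i\|_1\le4$, that have a solution in $[-1,1]^d$. Suppose that an algorithm with $S\ge1$ bits of memory makes $k/2$ passes. Suppose also that on every such list, with probability at least $2/3$, it returns a point of the cube that violates no inequality by more than $\varepsilon$. Then $S\ge c_0n/k^2-\log_2n$.*

*Proof.* By Hoeffding's inequality and a union bound, there are $u_1,\dots,u_n\in\{-1,1\}^h$ with $|\langle u_z,u_{z'}\rangle|\le\mu h$ for $z\ne z'$. Write $x=(x_0,\dots,x_k)$ with $x_t\in\mathbb R^h$, and put
$$l_t(z)=1-\langle u_z,x_t\rangle/h .$$

Take an input of Lemma 2.3. Let $g_t$ mean $g_1$ for odd $t$ and $g_2$ for even $t$. Impose the inequalities
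$$
l_0(1)\le0,\qquad l_t(g_t(z))\le\rho\,l_{t-1}(z)\quad(1\le t\le k,\ z\in[n]).
$$
The point with $x_t=u_{z_t}$ is feasible. Indeed, both sides vanish when $z=z_{t-1}$. For any other $z$, the left side is at most $1+\mu$ and the right side is at least $\rho(1-\mu)=1+\mu$.

If no inequality is violated by more than $\varepsilon$, induction along $z_0,\dots,z_k$ gives
$$l_k(z_k)\le(k+1)\rho^k\varepsilon=\tfrac18 .$$
On the cube, at most one $z$ satisfies $l_k(z)\le\frac18$. For if $z\ne z'$ both did, then
$$
\tfrac74h\le\langle u_z+u_{z'},x_k\rangle\le\|u_z+u_{z'}\|_1=h+\langle u_z,u_{z'}\rangle\le\tfrac32h .
$$
So the output determines $z_k$.

List Bob's inequalities first and Alice's second. By exchanging memory states, they simulate the algorithm with $k$ messages, Bob speaking first and Alice announcing the answer. At most $kS$ bits are sent, and Lemma 2.3 applies. $\square$

Given any polynomial bound on $S$ in terms of $d$, take $n$ to be a sufficiently large power of $k$. Two choices of $\mu$ are of interest.

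- With $\mu=1/k$ we have $\rho^k\le9$. Then $\Omega((d/\log d)^{1/3})$ passes are necessary already for inverse polynomial accuracy. Interior-point methods use $\tilde O(\sqrt d)$ passes in this range [10].
- With $\mu=1/2$, exact feasibility requires $\Omega(d/\log d)$ passes. For polynomially many constraints, methods of Clarkson's type use $O(d)$ passes with polynomial memory [3, 6]. They are therefore optimal up to a logarithmic factor.

## 4. Conclusion

For Lipschitz objectives and any order of visits fixed in advance, the worst-case error for (1.1) in large dimension is governed by the single number $V$ in (1.3). One proximal step or projection per visit, with precomputed coefficients, comes arbitrarily close to the error $RV$. No oracle with replies of subexponential length does better, whatever stepsize rule is used and whether or not $f^*$ is known.

Algorithm 1.1 uses proximal steps rather than single gradient evaluations, stores one vector per component, and is tuned using $R$, the weights and the order. Two questions remain open here: the exact constant for adaptive orders, and the optimal error in dimensions below the threshold of Theorem 1.2(ii).
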